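\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\DeclareMathOperator{\spt}{spt}

\title[Correctors and Abel means]{Correctors and Abel means for Hamilton-Jacobi-Bellman equations with drift on Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the ergodic problem for a nonlinear system on $\R^d$ which is controllable, uniformly on bounded sets. The running cost is quadratic at infinity in the control and, outside a ball, exceeds by a fixed amount the infimum $\alpha$ of the mean costs of closed trajectories. No minimizing equilibrium is assumed. We first show that the finite horizon and discounted values differ from $\alpha T$ and $\alpha/\lambda$ by locally bounded amounts. Next, under a controllability condition at one point of the support of each Mather measure, we prove that the whole family of normalized discounted values converges to a continuous critical solution, which we identify. For smooth accessible control-affine systems with cost convex in the control, this condition is equivalent to the continuity of all Lax-Oleinik fixed points that are bounded below. Finally, two systems on $\R^3$, with a drift and bracket generating control fields, show that it cannot be omitted. For the first, the ergodic equation has no continuous viscosity solution, whatever the constant. For the second, the normalized discounted values do not converge.
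\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For a convex coercive Hamiltonian on a compact manifold, the ergodic equation
\begin{equation}\label{eq:ergodic}
c+H(x,D\chi(x))=0
\end{equation}
has a continuous solution for exactly one constant $c$, and the vanishing discount procedure selects one such solution \cite{DFIZ}. The selection theorem was extended to Euclidean space in \cite{IS} and to driftless sub-Riemannian systems on compact manifolds in \cite{SM}. It fails without convexity \cite{Z}. The positive results rest on the fact that nearby points can be joined quickly and cheaply. A control system with a drift need not have this property.

This paper deals with a general state equation
\begin{equation}\label{eq:state}
\dot\gamma(t)=f(\gamma(t),u(t)),\qquad \gamma(t)\in\R^d,\quad u(t)\in\R^m,
\end{equation}
with the value functions
\[
V_T(x)=\inf_{\gamma(0)=x}\int_0^T L(\gamma,u)\,dt,\qquad
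v_\lambda(x)=\inf_{\gamma(0)=x}\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt,
\]
and with the Hamiltonian
\begin{equation}\label{eq:H}
H(x,p)=\sup_{u\in\R^m}\{-\langle p,f(x,u)\rangle-L(x,u)\}.
\end{equation}
Our starting point is the work of Cannarsa and Mendico \cite{CM}. They proved that $V_T/T$ converges locally uniformly to a constant. Besides uniform controllability and a confinement condition, they assume that one control value $u^*$ minimizes $L(x,\cdot)$ for all $x$, and that $L$ attains its minimum at an equilibrium. The limit is then $\min L$. For driftless systems satisfying Chow's condition, they also obtained a continuous solution of \eqref{eq:ergodic} as the limit of a subsequence of $v_\lambda$, and from it a fixed point of the Lax-Oleinik semigroup. They left open the existence of continuous solutions in the presence of a drift, mentioning the control of acceleration as an example.

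In the first part of the paper we remove the assumptions on $u^*$ and on the equilibrium, as well as the convexity of $L$. Let $\alpha$ be the infimum of the mean costs of closed trajectories. We assume the growth, continuity and controllability conditions \hyp{F}, \hyp{L}, \hyp{C} of Section~\ref{sec:settings}, and the gap condition
\[
\alpha<\liminf_{|x|\to\infty}\ \inf_u L(x,u).
\]
These hold in the setting of \cite{CM}, and they are in force in the rest of this introduction. Theorem~\ref{thm:constant} gives, locally uniformly in $x$,
\begin{equation}\label{eq:introO1}
V_T(x)=\alpha T+O(1),\qquad v_\lambda(x)=\frac{\alpha}{\lambda}+O(1).
\end{equation}

The second part concerns the problem of the drift. We call a point $y$ \emph{regular} if points close to $y$ can be joined to one another with small action $\int(L-\alpha)$. The connecting trajectory may be long and may travel far from $y$. Our condition \hyp{R} asks for one regular point in the support of each Mather measure. Under \hyp{R} we prove that
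\[
v_\lambda-\frac\alpha\lambda\longrightarrow\chi\qquad\text{locally uniformly as }\lambda\downarrow0,
\]
where $\chi$ is a continuous solution of \eqref{eq:ergodic} with $c=\alpha$ and a fixed point of the Lax-Oleinik semigroup (Theorem~\ref{thm:main}). This covers driftless systems satisfying Chow's condition and linear systems satisfying Kalman's condition, in particular the control of acceleration. For smooth accessible control-affine systems with $L$ convex in $u$, condition \hyp{R} is necessary and sufficient for all fixed points bounded from below to be continuous (Theorem~\ref{thm:iff}). We do not claim that it is necessary for the existence of one continuous fixed point.

Without \hyp{R}, the question raised in \cite{CM} has a negative answer. Theorem~\ref{thm:nosolution} gives a smooth control-affine problem on $\R^3$, satisfying Chow's condition and all the assumptions of the main theorem of \cite{CM}, for which \eqref{eq:ergodic} has no continuous viscosity solution for any $c$. No restriction is placed on the behavior of solutions at infinity. In a second example (Theorem~\ref{thm:divergence}), $v_\lambda-\alpha/\lambda$ does not converge even pointwise. Thus Chow's condition cannot replace coercivity in the selection theorem when there is a drift.

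The closest earlier results compare with ours as follows.
\begin{enumerate}
\item Leizarowitz \cite{Le} obtained expansions like the first one in \eqref{eq:introO1}, together with a potential function, from hypotheses on the minimal cost over a fixed time interval; see also \cite{LM} for second order problems. Theorem~\ref{thm:constant} is in the same spirit and is the elementary part of this paper.
\item Agrachev and Lee \cite{AL} constructed continuous solutions on compact manifolds when the fixed time cost is continuous. That property implies \hyp{R}, whereas \hyp{R} imposes nothing at points outside the supports of Mather measures. They also found a planar system whose fixed time cost is discontinuous. It is the local model for both of our examples.
\item Bardi \cite{B} treated bracket generating systems with drift on the torus, and obtained the critical constant and possibly discontinuous solutions and fixed points. On $\R^d$, Theorems~\ref{thm:iff} and~\ref{thm:nosolution} determine when all fixed points bounded below are continuous, and show that discontinuities can be unavoidable.
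\item Motta and Sartori \cite{MS} studied the limits of $V_T$ and $v_\lambda$ for nonnegative vanishing Lagrangians, and \cite{CGMQ} characterizes the limit of $\lambda v_\lambda$ without controllability. Here $L-\alpha$ may change sign, and we study the term following $\alpha/\lambda$. Our formula for $\chi$, and the two inequalities that prove it, are modeled on \cite{DFIZ}. The new step is to obtain compactness from \hyp{R}.
\end{enumerate}

\medskip
\noindent Sections~\ref{sec:prelim} and~\ref{sec:settings} contain notation, classical facts and our assumptions. Section~\ref{sec:bounds} gives estimates for trajectories of bounded action, from which we deduce \eqref{eq:introO1} in Section~\ref{sec:constant}. The convergence theorem is proved in Section~\ref{sec:abel}. In Section~\ref{sec:criterion} we verify \hyp{R} for several classes of systems and prove its characterization. Section~\ref{sec:examples} contains the two counterexamples.

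\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $B_\delta(y)$ is the open ball of center $y$ and radius $\delta$, and $B_R=B_R(0)$.
\item A \emph{trajectory} on $[a,b]$, $a\le b$, is a pair $(\gamma,u)$ solving \eqref{eq:state} with $u\in L^2(a,b;\R^m)$. We usually denote it by $\gamma$. It is \emph{closed} if $a<b$ and $\gamma(a)=\gamma(b)$. On unbounded intervals we require $u\in L^2_{\rm loc}$.
\item $X\varphi=\langle D\varphi,X\rangle$ is the derivative of $\varphi$ along the vector field $X$.
\item A competitor in a minimization problem is \emph{$\eta$-optimal} if its cost exceeds the infimum by at most $\eta$.
\end{itemize}

\subsection{Control-affine systems}
System \eqref{eq:state} is \emph{control-affine} if
\[
f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),
\]
and \emph{driftless} if moreover $f_0=0$. Let the fields be smooth. The system is \emph{accessible} if the Lie algebra generated by $f_0,\dots,f_m$ spans $\R^d$ at every point. It satisfies \emph{Chow's condition} if $f_1,\dots,f_m$ alone have this property. We shall use two classical theorems.

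\begin{theorem}[Krener \cite{Kr}]\label{thm:krener}
For an accessible system, any $y\in\R^d$ and any $t>0$, the set of points reachable from $y$ in time at most $t$ with $|u|\le1$ has nonempty interior. So does the set of points that can be steered to $y$ in this way.
\end{theorem}

\begin{theorem}[Chow-Rashevskii, {\cite[Theorem 3.31]{ABB}}]\label{thm:chow}
For a driftless system satisfying Chow's condition, the infimum of the times needed to join two points with $|u|\le1$ is a finite distance which induces the Euclidean topology.
\end{theorem}

\section{Settings and assumptions}\label{sec:settings}

Let $f:\R^d\times\R^m\to\R^d$ and $L:\R^d\times\R^m\to\R$ be continuous. We consider the following conditions.
\begin{itemize}
\item[\hyp{F}] There is $c_f$ with $|f(x,u)|\le c_f(1+|u|)(1+|x|)$. For each $R$ there is $k_R$ such that $|f(x,u)-f(y,u)|\le k_R(1+|u|)|x-y|$ for $x,y\in\overline B_R$.
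\item[\hyp{L}] There is $\ell>0$ with $L(x,u)\ge |u|^2/\ell-\ell$. For each $R$ there are a constant $\beta_R$ and a modulus $\omega_R$ such that, for $x,y\in\overline B_R$ and $|u-v|\le1$,
\begin{gather*}
L(x,u)\le\beta_R(1+|u|^2),\\
|L(x,u)-L(y,v)|\le\omega_R(|x-y|+|u-v|)(1+|u|^2).
\end{gather*}
\item[\hyp{C}] For each $R$ there are $T_R$ and $C_R$ such that any point of $\overline B_R$ can be steered to any other in time at most $T_R$, with $\int|u|^2\le C_R$.
\end{itemize}
Under these conditions closed trajectories exist, and the \emph{critical constant}
\[
\alpha=\inf\Big\{\frac1T\int_0^TL(\gamma,u)\,dt:\ \gamma\text{ is a closed trajectory on }[0,T]\Big\}
\]
is finite. Our last standing assumption is
\begin{itemize}
\item[\hyp{G}] $\displaystyle\alpha<\liminf_{|x|\to\infty}\ \inf_uL(x,u)$.
\end{itemize}
It holds automatically if $\inf_uL(x,u)\to\infty$ as $|x|\to\infty$.

The next lemma collects standard consequences of Gronwall's inequality and of weak compactness in $L^2$; see for instance \cite{Ce}.

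\begin{lemma}\label{lem:basic}
Assume \hyp{F} and \hyp{L}, and consider trajectories on $[a,b]$.
\begin{itemize}
\item[(i)] $1+|\gamma(b)|\le(1+|\gamma(a)|)\exp\big(c_f\int_a^b(1+|u|)\,dt\big)$.
\item[(ii)] For a fixed control, $\gamma(a)\mapsto\gamma(b)$ is a homeomorphism of $\R^d$.
\item[(iii)] For a fixed control, $\gamma$ and $\int_a^bL$ depend continuously on $\gamma(a)$. The modulus of continuity depends only on bounds for $|\gamma(a)|$ and $\int_a^b(1+|u|^2)$.
\item[(iv)] Let $f$ be control-affine. If $|\gamma_n(a)|$ and $\|u_n\|_{L^2}$ are bounded, a subsequence converges to a trajectory, uniformly in $\gamma$ and weakly in $u$. If $L$ is convex in $u$, then $\int_a^bL$ is lower semicontinuous for this convergence.
\end{itemize}
\end{lemma}

For control-affine systems, the uniformity in \hyp{C} is automatic.

\begin{lemma}\label{lem:baire}
Let $f$ be control-affine and satisfy \hyp{F}. If every point can be steered to every other in finite time, then \hyp{C} holds.
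\end{lemma}

\begin{proof}
Let $E_n$ be the set of points that can be steered to $0$ in time at most $n$ with $\int|u|^2\le n$. These sets cover $\R^d$, and they are closed by Lemma~\ref{lem:basic}(iv). By Baire's theorem some $E_n$ contains a nonempty open set $O$. Each point is steered into $O$ by some control, which also steers a neighborhood of that point into $O$. Finitely many such neighborhoods cover $\overline B_R$. Hence $\overline B_R$ is steered to $0$ with uniform bounds. The same argument for $-f$ gives uniform bounds for reaching $\overline B_R$ from $0$.
\end{proof}

\begin{remark}\label{rem:CM}
We denote by \hyp{CM} the assumptions of the main theorem of \cite{CM}. They are:
\begin{itemize}
\item \hyp{F} with $k_R$ independent of $R$, and \hyp{C} with time exactly $T_R$;
\item $L$ is $C^2$, uniformly convex in $u$, satisfies the upper bound in \hyp{L}, and $|D_xL|\le C(1+|u|^2)$;
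\item some $u^*$ minimizes $L(x,\cdot)$ for every $x$, and $L$ has a minimum point $(x^*,u^*)$ with $f(x^*,u^*)=0$;
\item $L\ge\min L+\Theta$ for $x$ outside a compact set, with $\Theta>0$.
\end{itemize}
They imply the lower bound in \hyp{L} and, by convexity, $|D_uL|\le C(1+|u|)$ locally in $x$. So \hyp{L} holds. The equilibrium gives $\alpha=\min L$, and \hyp{G} follows.

The Hamiltonian in \cite{CM} is $H(x,-p)$, and the Lax-Oleinik semigroup there runs backward in time. To pass to those conventions, replace $f$ by $-f$. All our assumptions, including \hyp{R} below, are invariant under this change.
\end{remark}

\section{Boundedness of almost optimal trajectories}\label{sec:bounds}

In this section we assume \hyp{F}, \hyp{L}, \hyp{C} and \hyp{G}. The \emph{action} of a trajectory over $[a,b]$ is
\[
\A(\gamma;a,b)=\int_a^b\big(L(\gamma,u)-\alpha\big)\,dt,
\]
and $\A(\gamma)$ is the action over its whole domain. Closed trajectories have nonnegative action. By \hyp{C}, \hyp{L} and Lemma~\ref{lem:basic}(i), there is $c_R\ge0$ such that any two points of $\overline B_R$ are joined, in time at most $T_R$, with action at most $c_R$.

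Taking a convex combination of \hyp{G} and the lower bound in \hyp{L}, we find $\theta>0$ and a ball $\K=\overline B_{R_0}$ such that
\begin{equation}\label{eq:gap}
L(x,u)-\alpha\ge\theta(1+|u|^2)\qquad(x\notin\K,\ u\in\R^m).
\end{equation}
We set $C_0=c_{R_0}$.

\begin{proposition}\label{prop:lower}
Every trajectory has action at least $-C_0$.
\end{proposition}

\begin{proof}
If $\gamma$ avoids $\K$, its action is nonnegative. Otherwise let $a$ and $b$ be the first and last times at which it lies in $\K$. The parts before $a$ and after $b$ have nonnegative action. The part between them can be closed up with action at most $C_0$, so $\A(\gamma;a,b)\ge-C_0$.
\end{proof}

For $R,M\ge0$, let $\T(R,M)$ be the set of trajectories defined on some interval $[0,T]$ with $|\gamma(0)|\le R$ and $\A(\gamma)\le M$.

\begin{theorem}\label{thm:bounds}
There is $Q=Q(R,M)$ such that, for every $\gamma\in\T(R,M)$ and every subinterval $[a,b]$ of its domain,
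\[
|\A(\gamma;a,b)|\le M+2C_0,\qquad \|\gamma\|_\infty\le Q,\qquad\int_a^b|u|^2\,dt\le Q(1+b-a).
\]
Moreover, $\gamma([a,b])$ meets $\K$ if $b-a\ge Q$.
\end{theorem}

\begin{proof}
The first estimate follows from Proposition~\ref{prop:lower}, applied on $[a,b]$ and on the two complementary intervals. The third follows from the first and \hyp{L}. By \eqref{eq:gap}, on any interval spent outside $\K$ we have $\int(1+|u|^2)\le(M+2C_0)/\theta$. This bounds the length of such an interval. Each maximal one starts from a point of $\K\cup\overline B_R$, so Lemma~\ref{lem:basic}(i) bounds $\gamma$ on it.
\end{proof}

\section{Long-time average and the critical constant}\label{sec:constant}

Set $w_\lambda=v_\lambda-\alpha/\lambda$ and $\A_\lambda(\gamma;t)=\int_0^te^{-\lambda s}(L(\gamma,u)-\alpha)\,ds$. The dynamic programming principle reads
\begin{equation}\label{eq:dpp}
w_\lambda(x)=\inf_{\gamma(0)=x}\big\{\A_\lambda(\gamma;t)+e^{-\lambda t}w_\lambda(\gamma(t))\big\}\qquad(t\ge0).
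\end{equation}
Integration by parts shows that the discounted action is a weighted mean of actions:
\begin{equation}\label{eq:parts}
\A_\lambda(\gamma;t)=e^{-\lambda t}\A(\gamma;0,t)+\lambda\int_0^te^{-\lambda s}\A(\gamma;0,s)\,ds.
\end{equation}

\begin{theorem}[{\bf The critical constant}]\label{thm:constant}
Assume \hyp{F}, \hyp{L} and \hyp{C}.
\begin{itemize}
\item[(i)] If \hyp{G} holds, then for each $R$ there is $K_R$ such that, for all $x\in\overline B_R$ and all $T,\lambda>0$,
\[
-C_0\le V_T(x)-\alpha T\le K_R,\qquad -C_0\le v_\lambda(x)-\frac\alpha\lambda\le K_R.
\]
\item[(ii)] If \hyp{G} holds with $\le$ in place of $<$, then $V_T/T\to\alpha$ locally uniformly as $T\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The lower bounds follow from Proposition~\ref{prop:lower} and \eqref{eq:parts}. For the upper bounds let $R\ge R_0$, fix $T$, and put $S_0=(2+C_0)/\theta$ and $S=T+S_0$. Choose a closed trajectory with mean cost at most $\alpha+1/S$ and extend it periodically. The mean of $a\mapsto\A(\gamma;a,a+S)$ over a period is at most $1$. Hence there is a trajectory on $[0,S]$ with action at most $1$.

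Its action over $[0,S_0]$ is at most $1+C_0<\theta S_0$, so it meets $\K$ at some time in $[0,S_0]$. Discard the part before that time and replace it with a connection from $x$. We obtain a trajectory $\xi$ starting at $x$, of duration at least $T$ and action at most $c_R+1+C_0$. Therefore
\[
\A(\xi;0,t)\le K_R:=c_R+1+2C_0\qquad(0\le t\le T).
\]
This bounds $V_T(x)-\alpha T$. By \eqref{eq:dpp}, \eqref{eq:parts} and Theorem~\ref{thm:bounds},
\[
w_\lambda(x)\le K_R+e^{-\lambda T}\sup_{\overline B_Q}w_\lambda,\qquad Q=Q(R,K_R).
\]
The supremum is finite, since one can steer $\overline B_Q$ to a fixed closed trajectory and then follow it. Let $T\to\infty$.

(ii) Fix $\eps>0$. Then $L-\alpha+\eps$ is nonnegative outside a ball and has nonnegative integral along closed trajectories. The proof of Proposition~\ref{prop:lower} gives $V_T\ge(\alpha-\eps)T-C(\eps)$. Steering to a closed trajectory of mean cost at most $\alpha+\eps$ gives $V_T\le(\alpha+\eps)T+C(R,\eps)$ on $\overline B_R$.
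\end{proof}

\section{General control systems: convergence of Abel means}\label{sec:abel}

Throughout this section we assume \hyp{F}, \hyp{L}, \hyp{C} and \hyp{G}.

\begin{definition}[{\bf Dominated functions and correctors}]
A function $w:\R^d\to\R$ is \emph{dominated} if $w(\gamma(a))\le\A(\gamma;a,b)+w(\gamma(b))$ for every trajectory. It is a \emph{corrector} if it is bounded below and is a fixed point of the Lax-Oleinik semigroup of $L-\alpha$, that is,
\[
w(x)=\inf_{\gamma(0)=x}\big\{\A(\gamma;0,t)+w(\gamma(t))\big\}\qquad(x\in\R^d,\ t\ge0).
\]
\end{definition}

Correctors are dominated, and dominated functions are locally bounded by \hyp{C}. Continuity is not part of either definition.

\begin{definition}[{\bf Mather measures}]
A probability measure $\mu$ on $\R^d$ is a \emph{Mather measure} if there are $R$, $M$ and trajectories $\gamma_n\in\T(R,M)$, of durations $T_n\to\infty$, such that
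\[
\frac1{T_n}\int_0^{T_n}\varphi(\gamma_n(t))\,dt\longrightarrow\int\varphi\,d\mu\qquad\text{for all }\varphi\in C(\R^d).
\]
\end{definition}

This is the form of the notion that suits our purposes, as it needs neither convexity nor an Euler-Lagrange flow. By Theorem~\ref{thm:bounds}, every sequence in $\T(R,M)$ with $T_n\to\infty$ has a subsequence generating a Mather measure, whose support is compact. Such sequences exist by Theorem~\ref{thm:constant}.

\begin{definition}[{\bf Regular points}]
A point $y$ is \emph{regular} if for every $\eps>0$ there are $\delta,\tau>0$ such that any point of $B_\delta(y)$ can be steered to any other in time at most $\tau$ and with action at most $\eps$.
\end{definition}

Note that $\tau$ may tend to infinity as $\eps\to0$. The additional assumption of this section is the following.
\begin{itemize}
\item[\hyp{R}] The support of every Mather measure contains a regular point.
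\end{itemize}

We first compare the discounted and undiscounted dynamic programming principles. This does not require \hyp{R}.

\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[(i)] Given $R$ and $M$, there is $C$ such that, for $\gamma\in\T(R,M)$, $t$ in its domain and $\lambda>0$,
\begin{equation}\label{eq:sub}
w_\lambda(\gamma(0))\le\A(\gamma;0,t)+w_\lambda(\gamma(t))+C\lambda t.
\end{equation}
\item[(ii)] Given $R$, there are $M_R$ and $C$ with the following property. If $x\in\overline B_R$, $\eta\le1$, $\gamma$ is $\eta$-optimal for $w_\lambda(x)$, and $t\le1/\lambda$, then $\gamma|_{[0,t]}\in\T(R,M_R)$ and
\begin{equation}\label{eq:super}
w_\lambda(x)\ge\A(\gamma;0,t)+w_\lambda(\gamma(t))-\eta-C\lambda t.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
On $\T(R,M)$, the quantities $\A(\gamma;0,s)$ and $w_\lambda(\gamma(s))$ are uniformly bounded, by Theorems~\ref{thm:bounds} and~\ref{thm:constant}. So \eqref{eq:parts} gives
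\begin{equation}\label{eq:error}
\big|\A_\lambda(\gamma;t)+e^{-\lambda t}w_\lambda(\gamma(t))-\A(\gamma;0,t)-w_\lambda(\gamma(t))\big|\le C\lambda t,
\end{equation}
and (i) follows from \eqref{eq:dpp}. In (ii), $\eta$-optimality and \eqref{eq:parts} give
\[
K_R+1\ge w_\lambda(x)+\eta\ge\A_\lambda(\gamma;t)+e^{-\lambda t}w_\lambda(\gamma(t))\ge e^{-\lambda t}\A(\gamma;0,t)-C_0.
\]
We may therefore take $M_R=e(K_R+1+C_0)$. The middle inequality and \eqref{eq:error} yield \eqref{eq:super}.
\end{proof}

\begin{lemma}\label{lem:entrance}
Assume \hyp{R}, and fix $R$, $M$ and $\eps>0$. There are $\tau,T^*>0$ and finitely many balls $B_{\delta_i}(y_i)$ such that:
\begin{itemize}
\item[(i)] for each $i$, any point of $B_{2\delta_i}(y_i)$ can be steered to any other in time at most $\tau$ with action at most $\eps$;
\item[(ii)] every $\gamma\in\T(R,M)$ of duration $T^*$ meets some $B_{\delta_i}(y_i)$.
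\end{itemize}
\end{lemma}

\begin{proof}
Cover the set of regular points with countably many balls $B_{\delta_i}(y_i)$, each satisfying (i) with its own time $\tau_i$. Suppose that, for every $n$, some $\gamma_n\in\T(R,M)$ of duration $n$ avoids the first $n$ balls. A subsequence generates a Mather measure which gives zero mass to each of these open balls. Its support contains no regular point, contrary to \hyp{R}. So for some $n$ the first $n$ balls have the required properties, with $T^*=n$ and $\tau=\max_{i\le n}\tau_i$.
\end{proof}

\begin{proposition}\label{prop:equi}
Assume \hyp{R}. For every $R$ and $\eps\in(0,1]$ there are $\delta,\lambda_0>0$ such that
\[
|w_\lambda(x)-w_\lambda(x')|\le4\eps\qquad(x,x'\in\overline B_R,\ |x-x'|\le\delta,\ \lambda\le\lambda_0).
\]
Moreover, every corrector is continuous.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:entrance} with $M=M_R$. Let $\lambda\le1/T^*$ and let $(\gamma,u)$ be $\eps$-optimal for $w_\lambda(x)$. Then $\gamma(t)\in B_{\delta_i}(y_i)$ for some $i$ and some $t\le T^*$, and $\int_0^t|u|^2\le Q(1+T^*)$. Let $\gamma'$ start from $x'$ with the same control. By Lemma~\ref{lem:basic}(iii) there is $\delta$, independent of $x$ and $\lambda$, such that $|x-x'|\le\delta$ implies
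\[
\gamma'(t)\in B_{2\delta_i}(y_i),\qquad\A(\gamma';0,t)\le\A(\gamma;0,t)+\eps.
\]
Now steer $\gamma'(t)$ to $\gamma(t)$ as in Lemma~\ref{lem:entrance}(i). The resulting trajectory from $x'$ to $\gamma(t)$ belongs to $\T(R,M_R+2)$ and lasts at most $T^*+\tau$. By \eqref{eq:sub} and \eqref{eq:super},
\begin{align*}
w_\lambda(x')&\le\A(\gamma;0,t)+2\eps+w_\lambda(\gamma(t))+C\lambda(T^*+\tau)\\
&\le w_\lambda(x)+3\eps+C\lambda(2T^*+\tau).
\end{align*}
Choose $\lambda_0$ small and exchange $x$ and $x'$.

Let $w$ be a corrector. It satisfies \eqref{eq:sub} with $\lambda=0$. Put $M=\sup_{\overline B_R}w-\inf w+1$, and take $T^*$ from Lemma~\ref{lem:entrance}. A trajectory which is $\eps$-optimal in the fixed point identity at time $T^*$ belongs to $\T(R,M)$. By domination it satisfies \eqref{eq:super} for $w$, with $\lambda=0$ and $\eta=\eps$, at all $t\le T^*$. The same argument then shows that $w$ is continuous.
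\end{proof}

Let $\mathcal S$ be the set of continuous dominated functions $w$ such that $\int w\,d\mu\le0$ for every Mather measure $\mu$.

\begin{theorem}[{\bf Convergence to a continuous corrector}]\label{thm:main}
Assume \hyp{F}, \hyp{L}, \hyp{C}, \hyp{G} and \hyp{R}. As $\lambda\downarrow0$, $v_\lambda-\alpha/\lambda$ converges locally uniformly to a continuous corrector $\chi$, which is the largest element of $\mathcal S$. Moreover, $\chi$ is a viscosity solution of
\[
\alpha+H(x,D\chi(x))=0\qquad(x\in\R^d).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: cluster points.} By Theorem~\ref{thm:constant}, Proposition~\ref{prop:equi} and the diagonal argument of Ascoli's theorem, every sequence $\lambda_n\downarrow0$ has a subsequence along which $w_{\lambda_n}$ converges locally uniformly to a continuous function $\chi\ge-C_0$. By \eqref{eq:sub}, $\chi$ is dominated. The points $\gamma(t)$ in \eqref{eq:super} lie in a fixed ball. Letting $n\to\infty$ and then $\eta\to0$ there, we see that $\chi$ is a corrector.

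\emph{Step 2: $\chi\in\mathcal S$.} Let $\gamma\in\T(R,M)$ have duration $T$, and let $Q=Q(R,M)$. By \eqref{eq:dpp}, the function $s\mapsto\A_\lambda(\gamma;s)+e^{-\lambda s}w_\lambda(\gamma(s))$ is nondecreasing. Hence $w_\lambda\circ\gamma$ is measurable, and
\[
w_\lambda(\gamma(s))\le\int_s^Te^{-\lambda(t-s)}(L-\alpha)\,dt+e^{-\lambda(T-s)}w_\lambda(\gamma(T)).
\]
Multiply by $\lambda$ and integrate in $s$ to get
\begin{align*}
\lambda\int_0^Tw_\lambda(\gamma(s))\,ds&\le\A(\gamma)-\A_\lambda(\gamma;T)+(1-e^{-\lambda T})w_\lambda(\gamma(T))\\
&\le M+C_0+K_Q.
\end{align*}
Divide by $\lambda T$ and let $\gamma$ run through a sequence generating a Mather measure $\mu$. We obtain $\int\chi\,d\mu\le\sup_{\overline B_Q}|\chi-w_\lambda|$. Taking $\lambda=\lambda_n$ gives $\int\chi\,d\mu\le0$.

\emph{Step 3: $\chi\ge w$ for every $w\in\mathcal S$.} Fix $R\ge R_0$ and $\eps>0$, and let $Q=Q(R,M_R)$. There is $T^*\ge1$ such that
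\begin{equation}\label{eq:average}
\int_0^tw(\gamma(s))\,ds\le\eps t\quad\text{for all }\gamma\in\T(R,M_R)\text{ of duration }t\ge T^*.
\end{equation}
Otherwise there would be a Mather measure with $\int w\,d\mu\ge\eps$.

Let $\lambda\le1/(T^*+Q)$ and $I=\inf_{\overline B_R}(w_\lambda-w)$. Choose $x\in\overline B_R$ with $w_\lambda(x)-w(x)\le I+\lambda^2$, and let $\gamma$ be $\lambda^2$-optimal for $w_\lambda(x)$. By Lemma~\ref{lem:approx} and Theorem~\ref{thm:bounds}, there is $t\in[T^*,T^*+Q]$ with $\gamma(t)\in\K\subset\overline B_R$. Inserting $\A(\gamma;0,s)\ge w(x)-w(\gamma(s))$ in \eqref{eq:parts}, we find
\begin{align*}
w(x)+I+2\lambda^2&\ge\A_\lambda(\gamma;t)+e^{-\lambda t}w_\lambda(\gamma(t))\\
&\ge w(x)+e^{-\lambda t}I-\lambda\int_0^te^{-\lambda s}w(\gamma(s))\,ds.
\end{align*}
By \eqref{eq:average}, the last integral is at most $\eps t+\lambda t^2\max_{\overline B_Q}|w|$. Hence
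\[
(1-e^{-\lambda t})I\ge-\lambda t(\eps+C\lambda),
\]
with $C$ independent of $\lambda$. Since $1-e^{-\lambda t}\ge\lambda t/2$, we get $I\ge-2\eps-2C\lambda$. As $R$ and $\eps$ are arbitrary, $\chi\ge w$.

Thus every cluster point is the largest element of $\mathcal S$, and the whole family converges.

\emph{Step 4: the equation.} Domination along constant controls shows that $\chi$ is a subsolution. Let $\varphi\in C^1$ and let $\chi-\varphi$ have a local minimum at $x$. For small $t$, choose $\gamma$ which is $t^2$-optimal in the fixed point identity at $(x,t)$. Theorem~\ref{thm:bounds} and \hyp{F} give $|\gamma(s)-x|\le C\sqrt t$ on $[0,t]$. Therefore
\[
t^2\ge\A(\gamma;0,t)+\varphi(\gamma(t))-\varphi(x)\ge-\int_0^t\big(\alpha+H(\gamma,D\varphi(\gamma))\big)\,ds.
\]
The function $H$ is continuous, because locally in $(x,p)$ the supremum in \eqref{eq:H} can be restricted to a compact set. Dividing by $t$ and letting $t\downarrow0$ gives $\alpha+H(x,D\varphi(x))\ge0$.
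\end{proof}

\section{Continuity of correctors}\label{sec:criterion}

We begin with conditions under which \hyp{R} can be checked without knowing the Mather measures. Say that the system is \emph{small time controllable near $y$} if there is $N$ such that, for each $t>0$, any two points of some neighborhood of $y$ are joined in time at most $t$ with $|u|\le N$. Such a point is regular, since these connections have action $O(t)$.

\begin{proposition}\label{prop:sufficient}
Assume \hyp{F}, \hyp{L}, \hyp{C} and \hyp{G}. Each of the following conditions implies \hyp{R}.
\begin{itemize}
\item[(i)] $L\ge\alpha$, as is the case under \hyp{CM}, and the system is small time controllable near each point of $Z=\{x:\min_uL(x,u)=\alpha\}$.
\item[(ii)] The function $h_1(x,y)=\inf\{\int_0^1L:\gamma(0)=x,\ \gamma(1)=y\}$ is finite and continuous.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mu$ be generated by $\gamma_n\in\T(R,M)$, and let $Q=Q(R,M)$. In case (i), the function $\min_uL(\cdot,u)-\alpha$ is continuous and nonnegative, and its integral along $\gamma_n$ is at most $M$. So $\spt\mu\subset Z$.

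In case (ii), fix $y\in\spt\mu$ and $\eps>0$. Choose $\delta\le1$ such that, on $\overline B_{Q+1}\times\overline B_{Q+1}$, moving one argument by at most $2\delta$ changes $h_1$ by at most $\eps$. The time that $\gamma_n$ spends in $B_\delta(y)$ tends to infinity. So, for any $N$, some $\gamma_n$ lies in $B_\delta(y)$ at times $t_0<\dots<t_N$ with $t_{j+1}-t_j\ge2$. Since $\A(\gamma_n;t_0,t_N)\le M+2C_0$, for large $N$ one of the $N$ pieces has action at most $\eps$.

Given $x,x'\in B_\delta(y)$, replace the first and last time units of this piece with $\eps$-optimal trajectories for $h_1$, so that it starts at $x$ and ends at $x'$. The duration is unchanged and the action is at most $5\eps$. Hence $y$ is regular.
\end{proof}

\begin{corollary}\label{cor:classes}
Assume \hyp{F}, \hyp{L} and \hyp{G}. Conditions \hyp{C} and \hyp{R}, and hence the conclusions of Theorem~\ref{thm:main}, hold in each of the following cases.
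\begin{itemize}
\item[(i)] The system is driftless and satisfies Chow's condition.
\item[(ii)] $f(x,u)=\mathbf Ax+\mathbf B(u+\mathbf b(x))$, where $\mathbf b:\R^d\to\R^m$ is Lipschitz and $\operatorname{rank}[\mathbf B,\mathbf{AB},\dots,\mathbf A^{d-1}\mathbf B]=d$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), Theorem~\ref{thm:chow} gives \hyp{C} and shows that every point is regular.

In case (ii), Kalman's condition provides, for any $\xi_0,\xi_1\in\R^d$, a solution of $\dot\zeta=\mathbf A\zeta+\mathbf Bv$ on $[0,1]$ with $\zeta(0)=\xi_0$, $\zeta(1)=\xi_1$ and $|\zeta|+|v|\le C(|\xi_0|+|\xi_1|)$. If $(\gamma,u)$ is a trajectory on $[0,1]$, then so is
\[
\big(\gamma+\zeta,\ u+v+\mathbf b(\gamma)-\mathbf b(\gamma+\zeta)\big).
\]
Starting from one fixed trajectory, we obtain \hyp{C} and the local boundedness of $h_1$. So, for endpoints in a ball, the $1$-optimal trajectories for $h_1$ are bounded and have controls bounded in $L^2$. The formula above moves their endpoints by $\delta$ while changing $(\gamma,u)$ uniformly by $O(\delta)$. By \hyp{L}, $h_1$ is continuous.
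\end{proof}

\begin{remark}[{\bf Control of acceleration}]
Case (ii) includes the system $\ddot q=u$ with $L=\frac12|u|^2+F(q,\dot q)$, for any continuous $F$ tending to $+\infty$ at infinity. Our proofs are unchanged if the state space is $\mathbb T^k\times\R^{d-k}$ and $|x|$ denotes the distance from the origin. They therefore also apply when $F$ is continuous, periodic in $q$, and tends to $+\infty$ as $|\dot q|\to\infty$, uniformly in $q$. This includes the problem whose ergodic constant was found in \cite{CaM}.
\end{remark}

We now turn to the necessity of \hyp{R}. The combination of forward and backward accessibility in Step 3 below is a classical device from the theory of local controllability; compare \cite{Gr}.

\begin{theorem}[{\bf Characterization of continuity}]\label{thm:iff}
Let $f$ be control-affine, and suppose that every point can be steered to every other. Assume \hyp{F}, \hyp{L}, \hyp{G}, and that $L$ is convex in $u$. Then there is a lower semicontinuous corrector. If moreover the fields are smooth and the system is accessible, then every corrector is continuous if and only if \hyp{R} holds.
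\end{theorem}

\begin{proof}
Condition \hyp{C} holds by Lemma~\ref{lem:baire}. Set
\[
\chi(x)=\liminf_{\lambda\downarrow0,\ x'\to x}w_\lambda(x').
\]
This function is finite, lower semicontinuous and bounded below. Given a trajectory $(\gamma,u)$ on $[0,t]$, choose $\lambda_n\downarrow0$ and $z_n\to\gamma(t)$ with $w_{\lambda_n}(z_n)\to\chi(\gamma(t))$. Apply \eqref{eq:sub} to the trajectories with control $u$ that end at $z_n$. In the limit we see that $\chi$ is dominated. Next choose $\lambda_n\downarrow0$ and $x_n\to x$ with $w_{\lambda_n}(x_n)\to\chi(x)$. By \eqref{eq:super} with $\eta=1/n$ and Lemma~\ref{lem:basic}(iv), there is a trajectory from $x$ with $\chi(x)\ge\A(\gamma;0,t)+\chi(\gamma(t))$. So $\chi$ is a corrector.

The sufficiency of \hyp{R} is part of Proposition~\ref{prop:equi}. Suppose now that the system is accessible and that all correctors, in particular $\chi$, are continuous. Define the \emph{defect} of a trajectory by
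\[
\D(\gamma;a,b)=\A(\gamma;a,b)+\chi(\gamma(b))-\chi(\gamma(a)).
\]
It is nonnegative and additive. Fix a Mather measure $\mu$.

\emph{Step 1: a recurrent trajectory of zero defect in $\spt\mu$.} Let $\gamma_n$ generate $\mu$. The total defects of the $\gamma_n$ are bounded, and $\int_0^{T_n}\operatorname{dist}(\gamma_n,\spt\mu)\,dt=o(T_n)$. For each $k$, we can therefore find $n$ and an interval of length $2k$ on which both the defect of $\gamma_n$ and the integral of this distance are at most $1/k$. Translate the interval to $[-k,k]$ and let $k\to\infty$. Theorem~\ref{thm:bounds} and Lemma~\ref{lem:basic}(iv) give a trajectory on $\R$ which lies in $\spt\mu$ and has zero defect on every interval.

Let $\Omega$ be the set of curves of all such trajectories. It is invariant under time shifts and, by the same two results, compact for locally uniform convergence. Take $\gamma$ in a minimal nonempty closed invariant subset of $\Omega$. The backward limit set of $\gamma$ under the shift is this whole subset. Consequently,
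\begin{equation}\label{eq:recurrent}
\text{each point of $\gamma(\R)$ is a cluster point of $\gamma(-s)$ as $s\to+\infty$.}
\end{equation}
We shall prove that $y=\gamma(0)$ is regular.

\emph{Step 2: a second corrector.} Let $\Delta(x)\ge0$ be the infimum of the defects of trajectories from $x$ to $\gamma(\R)$. Any such trajectory can be prolonged along $\gamma$, for as long as we wish, with no further defect. It follows that
\[
\Delta(x)=\inf_{\xi(0)=x}\big\{\D(\xi;0,t)+\Delta(\xi(t))\big\}\qquad(t\ge0).
\]
Thus $\chi+\Delta$ is a corrector, and so $\Delta$ is continuous. Also $\Delta(y)=0$.

\emph{Step 3: regularity of $y$.} Call a set \emph{$\eta$-reachable} if all its points can be reached from $y$ with defect at most $\eta$, in uniformly bounded time. Fix $\eps>0$. By Lemma~\ref{lem:basic}(ii), (iii) and the continuity of $\chi$, we have the following rule. If an open set is $\eta$-reachable, and one of its points is steered to $z$ with defect less than $\eps$, then a neighborhood of $z$ is $(\eta+\eps)$-reachable.

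Theorem~\ref{thm:krener}, with $t$ small, gives a nonempty open $\eps$-reachable set contained in $\{\Delta<\eps\}$. By the rule, some point of $\gamma(\R)$ has an open $2\eps$-reachable neighborhood. By \eqref{eq:recurrent}, this neighborhood contains $\gamma(-s)$ for some $s>0$. Following $\gamma$ from time $-s$ to time $0$, we find an open $3\eps$-reachable neighborhood $N$ of $y$.

By Theorem~\ref{thm:krener} again, there is a nonempty open set $O\subset N$ whose points are steered to $y$ in time at most $1$ with defect at most $\eps$. Some control steers $y$ into $O$ with defect at most $3\eps$. The same control steers a neighborhood $N'$ of $y$ into $O$ with defect at most $4\eps$. Passing through $O$ and then $y$, we can thus steer any point of $N'$ to any point of $N$ in uniformly bounded time, with defect at most $8\eps$. For endpoints in a small ball around $y$, the action is then at most $9\eps$. Hence $y$ is regular.
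\end{proof}

\section{Two counterexamples}\label{sec:examples}

Both examples are built on the system $\dot y=u_1$, $\dot s=y^2+y^3u_2$ of \cite[Section 2]{AL}. From a point with $y=0$ one can increase $s$ slightly at small cost, whereas any decrease of $s$ costs a fixed amount. Controllability will follow from a simple observation.

\begin{lemma}\label{lem:three}
Consider a smooth control-affine system on $\R^3$ satisfying \hyp{F}. Let $X$ be $\R^3$ or a sphere, and let $U\subset X$ be connected and relatively open. Suppose that $f_1,\dots,f_m$ span $\R^3$ at each point of $U$. Suppose also that each point of $X\setminus U$ is steered into $U$ in time $1$, both forward and backward, by constant controls whose flows preserve $X$. Then any two points of a compact subset of $X$ are joined within $X$, in time exactly $3$, by uniformly bounded controls.
\end{lemma}

\begin{proof}
Every Lipschitz path in a compact subset of $U$, in particular a constant one, is a trajectory with bounded control. So each point of $X$ has a neighborhood which is steered into a compact subset of $U$ in time $1$ with bounded controls, forward and backward. By compactness, it remains to join any two points of a compact subset of $U$ in time $1$. Since $U$ is connected, this can be done by paths of bounded speed in a larger compact subset of $U$.
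\end{proof}

\begin{theorem}[{\bf Nonexistence of continuous solutions}]\label{thm:nosolution}
There are a smooth control-affine system on $\R^3$, with $m=6$, and a smooth Lagrangian $L=\frac12|u|^2+G(x)$, satisfying Chow's condition and \hyp{CM}, such that for no $c\in\R$ does the equation
\[
c+H(x,Dw(x))=0\qquad(x\in\R^3)
\]
have a continuous viscosity solution.
\end{theorem}

\begin{proof}
The construction places the obstruction of \cite{AL} along a half-line, which is also the cheapest route to infinity. This will exclude solutions that are unbounded below as well.

\emph{Step 1: construction.} Let $r=\log|x|$. On $\{x_3>0\}$ we use the coordinates $(r,y,s)$, with $y=x_1/x_3$ and $s=x_2/x_3$, and we set
\[
\CC_j=\{r>-j,\ |y|<j,\ |s|<j\},\qquad\Gamma=\{r\ge0,\ y=s=0\}.
\]
Let $\vartheta:\R^3\to[0,1]$ be smooth, supported in $\CC_3$, independent of $r$ for $r\ge0$, and such that $\{\vartheta=1\}=\overline{\CC_2}$. Let $n(x)$ be smooth and positive, with $n(x)=|x|$ for $|x|\ge1$. Define
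\begin{gather*}
f_0=\vartheta y^2\partial_s,\qquad f_1=\vartheta\partial_y,\qquad f_2=\vartheta y^3\partial_s,\qquad f_3=\vartheta\partial_r,\\
f_{3+j}=(1-\vartheta)\,n\,\partial_{x_j}\quad(j=1,2,3).
\end{gather*}
As maps into $\R^3$ these fields are homogeneous of degree one for $|x|\ge1$, so they are globally Lipschitz.

The fields $f_1,\dots,f_6$ span $\R^3$ outside $\Sigma=\overline{\CC_2}\cap\{y=0\}$. On $\Sigma$ we have $f_1=\partial_y$, $f_3=\partial_r$ and $[f_1,[f_1,[f_1,f_2]]]=6\partial_s$. So Chow's condition holds. The flow of $f_0+f_1$ preserves spheres centered at $0$, and takes points of $\Sigma$ off $\Sigma$ at all nonzero times. The complement of $\Sigma$ is connected, both in $\R^3$ and in each of these spheres. Hence Lemma~\ref{lem:three} applies in both cases.

Let $\varrho:\R\to\R$ be smooth, with $\varrho=0$ on $(-\infty,0]$, $0<\varrho'<1$ on $(0,1)$, and $\varrho'=1$ on $[1,\infty)$. Put $\rho(x)=\varrho(r)$, with $\rho(0)=0$, and
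\begin{gather*}
q=\sum_{i=1}^6(f_i\rho)^2=\varrho'(r)^2\big(\vartheta^2+(1-\vartheta)^2\big)\le1,\\
b=\vartheta\,\big(y^2+s^2+\varrho(-r)\big)+1-\vartheta,\qquad G=\tfrac12q+b.
\end{gather*}
The function $b$ vanishes exactly on $\Gamma$, and $b\ge\varrho(1)>0$ outside $\CC_1$. The function $G$ is nonnegative and bounded, and has bounded gradient. It vanishes only at the endpoint $x^*$ of $\Gamma$, where $f_0=0$, and $G\ge1/4$ for $r\ge1$. Thus \hyp{CM} holds with $u^*=0$. The Hamiltonian is
\[
H(x,p)=\frac12\sum_{i=1}^6\langle p,f_i\rangle^2-\langle p,f_0\rangle-G.
\]

\emph{Step 2: a lower bound for solutions.} Let $w$ be a continuous solution for some $c$. We recall that if $Y$ is a Lipschitz field, $l$ is continuous, and $-Yw\le l$ in the viscosity sense, then $w(\gamma(0))\le\int_0^tl(\gamma)+w(\gamma(t))$ along the integral curves of $Y$ (see \cite[Section II.5]{BCD}). We apply this to constant controls, and approximate general controls by piecewise constant ones. This gives
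\[
w(\gamma(0))\le\int_0^t(L-c)\,dt'+w(\gamma(t))
\]
along every trajectory. Resting at $x^*$ shows that $c\le0$. Set
\[
k=\sqrt{1-2c},\qquad W=w+k\rho,\qquad b_c=b-c(1-q)\ge b.
\]
Since $f_0\rho=0$, completing the square yields
\begin{equation}\label{eq:tilted}
W(\gamma(0))\le\int_0^t\Big(\frac12\sum_{i=1}^6(u_i-kf_i\rho)^2+b_c\Big)dt'+W(\gamma(t)).
\end{equation}
The zero set of $b_c$ is $\Gamma_c=\Gamma\cap\{r\ge r_c\}$, where $r_c=0$ if $c=0$ and $r_c=1$ if $c<0$. Let $x_c$ be its endpoint.

The feedback $u_i=kf_i\rho$ moves along $\Gamma_c$ with $\dot r=k\varrho'(r)$ and makes the integrand in \eqref{eq:tilted} vanish. Using also the continuity of $W$ at $x_c$, we get
\begin{equation}\label{eq:ray}
W\ge W(x_c)\quad\text{on }\Gamma_c.
\end{equation}
Apply Lemma~\ref{lem:three} on the sphere $\{r=1\}$ and dilate. Any $x$ with $r\ge1$ is then reached in time $3$, with uniformly bounded controls, from the point of $\Gamma_c$ on the same sphere. By \eqref{eq:tilted} and \eqref{eq:ray}, $W$ is bounded below on $\R^3$.

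\emph{Step 3: steep test functions.} For $\eps>0$ let
\[
\beta=y^4+\eps,\qquad\psi=\frac12\arctan\frac{4s}{\beta}.
\]
Then $\partial_s\psi=2\beta/(\beta^2+16s^2)$ and $\partial_y\psi=-8sy^3/(\beta^2+16s^2)$. On $\CC_2$ we therefore have
\begin{equation}\label{eq:key}
(f_1\psi)^2+(f_2\psi)^2=\frac{4y^6}{\beta^2+16s^2}\le\frac{4y^2\beta}{\beta^2+16s^2}=2f_0\psi.
\end{equation}
Let $\sigma:\R^3\to[0,1]$ be smooth, equal to $1$ on $\CC_1$, supported in $\CC_2$, and independent of $r$ for $r\ge0$. Put $\Psi=\kappa\sigma\psi$, where $0<\kappa\le1/2$. For $0<\delta\le1$,
\begin{multline*}
c+H\big(x,D\Psi-(k+\delta)D\rho\big)\\
=\frac12\sum_{i=1}^3(f_i\Psi)^2-f_0\Psi-(k+\delta)\varrho'f_3\Psi+\Big(k\delta+\frac{\delta^2}2\Big)q-b_c.
\end{multline*}
By \eqref{eq:key} and $2\kappa\sigma\le1$,
\[
\frac12\sum_{i=1}^2(f_i\Psi)^2\le\kappa\sigma f_0\psi+\kappa^2\psi^2\sum_{i=1}^2(f_i\sigma)^2.
\]
Moreover $f_0\Psi=\kappa\sigma f_0\psi+\kappa\psi f_0\sigma$ and $f_3\Psi=\kappa\psi f_3\sigma$. The terms $\kappa\sigma f_0\psi$ cancel. Since $|\psi|\le1$, the terms containing derivatives of $\sigma$ are $O(\kappa)$ uniformly in $\eps$, $\delta$ and $x$. They vanish on $\CC_1$, while $b_c\ge\varrho(1)$ elsewhere. We can thus fix $\kappa$, independently of $\eps$ and $\delta$, so that
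\begin{equation}\label{eq:strict}
c+H\big(x,D\Psi-(k+\delta)D\rho\big)\le-\tfrac12b_c+(k+1)\delta\quad\text{on }\R^3.
\end{equation}

\emph{Step 4: comparison.} Fix $\eps$ and let $I=\inf(W-\Psi)$, which is finite by Step 2. We claim that $I\ge W(x_c)$. The function $W-\Psi+\delta\rho$ attains its minimum at some $x_\delta$, and the minimum values tend to $I$ as $\delta\downarrow0$. Hence
\[
(W-\Psi)(x_\delta)\to I,\qquad\delta\rho(x_\delta)\to0.
\]
Since $w$ is a supersolution, \eqref{eq:strict} gives $b_c(x_\delta)\le2(k+1)\delta$. So, for small $\delta$, the point $x_\delta=(r_\delta,y_\delta,s_\delta)$ lies in $\CC_1$ and $y_\delta^2+s_\delta^2=O(\delta)$. It follows that $\Psi(x_\delta)\to0$ and $W(x_\delta)\to I$.

If $x_\delta$ has a cluster point, that point lies on $\Gamma_c$ and the claim follows from \eqref{eq:ray}. Otherwise $r_\delta\to\infty$ and $\delta r_\delta\to0$. Start from the point $x'_\delta$ with coordinates $(1,0,s_\delta-y_\delta^2/3)$. Use $u_3=k$ for a time $(r_\delta-1)/k$, and $u_1=y_\delta$ during the last unit of that time, all other controls being zero. This trajectory ends at $x_\delta$. Along it the integrand in \eqref{eq:tilted} equals $\frac12u_1^2+y^2+s^2=O(\delta)$. Thus
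\[
W(x'_\delta)\le W(x_\delta)+O(\delta r_\delta).
\]
Since $x'_\delta$ converges to a point of $\Gamma_c$, the claim again follows from \eqref{eq:ray}.

At the point with coordinates $(r_c,0,s)$, $0<s<1$, the claim reads
\[
W(r_c,0,s)\ge W(r_c,0,0)+\frac\kappa2\arctan\frac{4s}\eps.
\]
Letting $\eps\downarrow0$, we get $W(r_c,0,s)\ge W(r_c,0,0)+\kappa\pi/4$ for all $s\in(0,1)$. This contradicts the continuity of $W$.
\end{proof}

Under \hyp{CM} we have $L\ge\alpha$, so $w_\lambda$ is monotone in $\lambda$ and converges pointwise, even in the example above. In general, pointwise convergence fails as well.

\begin{theorem}[{\bf Divergence of Abel means}]\label{thm:divergence}
There are a smooth control-affine system on $\R^3$, with $m=3$, and a smooth Lagrangian $L=\frac12|u|^2+G(x)$, satisfying Chow's condition, \hyp{F}, \hyp{L}, \hyp{C} and \hyp{G}, such that $\alpha=0$ and
\[
\liminf_{\lambda\downarrow0}v_\lambda(0)<\limsup_{\lambda\downarrow0}v_\lambda(0).
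\]
Moreover, there is a point $\bar x$ with $v_\lambda(\bar x)=0$ for all $\lambda$. Hence $v_\lambda$ does not converge pointwise after any normalization by constants.
\end{theorem}

\begin{proof}
A third variable $z$ will cross a region where a gain is collected and then paid back. Its speed is set by $s$, which cannot be lowered cheaply, and only a lacunary sequence of speeds can be held at no cost. The gain is then available only for some discount rates.

\emph{Step 1: construction.} Choose smooth functions $\eta,\zeta,h:\R\to[0,1]$ and $g:\R\to[-1/8,0]$ as follows:
\begin{itemize}
\item $\eta$ is nondecreasing, $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$;
\item $\zeta=1$ on $[1/3,6]$ and $\spt\zeta\subset[1/4,7]$;
\item $h$ is nonincreasing, $h=1$ on $(-\infty,3]$ and $h=0$ on $[4,\infty)$;
\item $g\not\equiv0$, $\spt g\subset[1,2]$ and $|g'|\le1/2$.
\end{itemize}
With $a_n=2^{-n^2}$ and $r_n=100^{-n}$, put
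\[
\nu(s)=\sum_{n\ge1}a_n\eta(s/r_n),\qquad p(s)=\sum_{n\ge1}a_n\zeta(s/r_n).
\]
These functions are smooth with bounded derivatives, because $\sum_na_nr_n^{-j}<\infty$ for all $j$. Write $x=(y,s,z)$ and $\phi=\tanh y$. Let $P_0\ge0$ be smooth, vanish on $B_5$, and tend to $+\infty$ at infinity. Consider
\begin{gather*}
\dot y=u_1,\qquad\dot s=\phi^2+\phi^3u_2,\qquad\dot z=\nu(s)h(z)+\phi^3u_3,\\
L=\tfrac12|u|^2+P(x)+g'(z)\nu(s),\qquad P=\phi^2+p(s)+P_0(x).
\end{gather*}
Conditions \hyp{F}, \hyp{L} and \hyp{G} are clear. Chow's condition holds because $\phi^3$ vanishes only at $y=0$, to order three. Lemma~\ref{lem:three} with $U=\{y>0\}$ gives \hyp{C}.

Along a trajectory let $E(t)=\int_0^t(\frac12|u|^2+P)$ and $A(t)=\int_0^tL$. We have $\frac d{dt}g(z)=g'\nu+g'\phi^3u_3$ and $|g'\phi^3u_3|\le\frac14(\phi^2+u_3^2)$. Therefore
\begin{equation}\label{eq:AE}
A(t)\ge\tfrac12E(t)+g(z(t))-g(z(0)).
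\end{equation}
So $\alpha\ge0$. The points $0$ and $\bar x=(0,0,4)$ are equilibria of zero cost. Hence $\alpha=0$, and $v_\lambda\le0$ at both points. By Fubini's theorem, the discounted cost of a trajectory is $\int_0^\infty\lambda e^{-\lambda t}A(t)\,dt$.

\emph{Step 2: trajectories from $0$ or $\bar x$.} Let $t_*=\sup\{t:E(t)\le1/4\}$. For $t\ge t_*$, \eqref{eq:AE} gives $A(t)\ge0$. Let $t<t_*$ and set $\Phi(t)=\int_0^t\phi^2\le E(t)$. Since $y(0)=0$, we have $\sup_{[0,t]}\phi^2\le2\Phi(t)^{1/2}\|u_1\|_2$, with norms taken on $[0,t]$. For $i=2,3$ it follows that
\[
\int_0^t|\phi|^3|u_i|\le2\Phi(t)\|u_1\|_2\|u_i\|_2\le2E(t)\Phi(t)\le\tfrac12\Phi(t).
\]
In particular,
\begin{equation}\label{eq:sPhi}
\tfrac12\Phi(t)\le s(t)\le\tfrac32\Phi(t)\qquad(t<t_*).
\end{equation}
Let $\hat z$ solve $\dot{\hat z}=\nu(s(t))h(\hat z)$ with $\hat z(0)=z(0)$. As $h$ is nonincreasing, $|z-\hat z|(t)\le\int_0^t|\phi|^3|u_3|\le E(t)/2$. Then \eqref{eq:AE} yields
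\begin{equation}\label{eq:Ag}
A(t)\ge g(\hat z(t))\qquad(t<t_*).
\end{equation}
Starting from $\bar x$ we have $\hat z\equiv4$, so $A\ge0$. Thus $v_\lambda(\bar x)=0$.

\emph{Step 3: discount rates with no gain.} Consider a trajectory from $0$, and let $J=\{t<t_*:1\le\hat z(t)\le2\}$. By Step 2, $A\ge-1/8$ on $J$ and $A\ge0$ elsewhere. Fix $n$. Using \eqref{eq:sPhi}, we split $J$ into three parts.
\begin{itemize}
\item Where $\Phi(t)\le\frac23r_n$, we have $s\le r_n$, and so $\nu(s)\le2a_{n+1}$, on all of $[0,t]$. Since $\hat z(t)\ge1$, this forces $t\ge1/(2a_{n+1})$.
\item Where $\frac23r_n<\Phi(t)<4r_n$, we have $p(s)\ge a_n$. Since $E\le1/4$, this part has measure at most $1/(4a_n)$.
\item Where $\Phi(t)\ge4r_n$, we have $\dot{\hat z}=\nu(s)\ge a_n$. Since $\hat z$ is nondecreasing, this part has measure at most $1/a_n$.
\end{itemize}
Hence, for every $n$ and $\lambda$,
\[
0\ge v_\lambda(0)\ge-\frac18\Big(e^{-\lambda/(2a_{n+1})}+\frac{2\lambda}{a_n}\Big).
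\]
Since $a_{n+1}/a_n\to0$, we get $v_\lambda(0)\to0$ along $\lambda=\sqrt{a_na_{n+1}}$.

\emph{Step 4: discount rates with a gain.} Let $\lambda_n=\nu(10r_n)=\sum_{j\ge n}a_j$, and note that $p(10r_n)=0$. Start from $0$ with $u_2=u_3=0$. Take $y(t)=\eps_n\sin\pi t$ on $[0,1]$ and $y=0$ afterwards, where $\eps_n\to0$ is chosen so that $s(1)=10r_n$. For large $n$ this trajectory stays in $B_5$, and
\[
A(t)=E(t)+g(z(t)),\qquad E(t)\le E(1)\to0.
\]
Moreover $0\le z(1)\le\lambda_n$, and $\dot z=\lambda_n$ for $t\ge1$ as long as $z\le3$. The change of variable $\tau=\lambda_nt$ gives
\[
\limsup_{n\to\infty}v_{\lambda_n}(0)\le\int_0^\infty e^{-\tau}g(\tau)\,d\tau<0.
\]
Together with Step 3, this proves the theorem.
\end{proof}

\end{document}
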